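# How much can restrictions on selection alone identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables (IV) results that restrict only selection into treatment are valued because they leave outcomes free. Goff (2024) characterizes these results and catalogs them for up to three instrument values. I show that when the number $n$ of instrument values is large, they can support nearly any conclusion. Suppose that outcomes and treatments take finitely many values, that the data satisfy the IV model with slack, and that the joint distribution of outcome and treatment varies with the instrument in every direction. Pick any value of the average treatment effect inside the bounds obtained without restrictions on selection, at a fixed distance from their endpoints. For large $n$, some selection model fits the data exactly, leaves outcomes unrestricted, and confines the effect to an exponentially short interval around that value. With a binary treatment and outcome, the same data are also fitted exactly by models that point identify local average treatment effects near $+1$ and near $-1$. Outside a vanishing fraction of data distributions, the best attainable precision is $e^{-\Theta(n^2)}$. The catalog for a given pair of treatments has $2^{(1+o(1))n^2}$ entries when there are two treatments, and $4^{(1+o(1))n^2}$ when there are more.

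## 1 Introduction

A researcher who has a valid instrument needs a further assumption to point identify a treatment effect. She can restrict outcomes, for example by ruling out selection on gains. Or she can restrict selection, as Imbens and Angrist (1994) do with monotonicity. The second route appears to be the safer one, since it assumes nothing about the effect under study and has testable implications.

Goff (2024) determines exactly when the second route works. With a binary treatment, the leading condition is that for some weights $\alpha_z$ summing to zero,

$$\sum_z \alpha_z D_i(z)\in\{0,1\}\quad\text{for all } i,\tag{1}$$

where $D_i(z)$ is the treatment that individual $i$ takes at instrument value $z$. The local average treatment effect (LATE) is then identified among the "compliers", for whom the sum equals one. Goff lists such results by computer for up to three instrument values, and proposes a searchable database for larger designs.

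This paper asks what that database would say about a given data set. One might hope that few of its models survive testing, and that the survivors roughly agree. With many instrument values, as in judge designs, they need not agree at all.

**Result (binary treatment and outcome).** *Suppose that the data satisfy the slack and variation conditions of Section 4.1, and that the number $n$ of instrument values is large. Let $\theta$ lie inside the bounds on the average treatment effect (ATE) that use no restriction on selection, at a fixed distance from their endpoints. Then a selection model of the form (1) reproduces the data exactly and has these properties:*

- *the share of compliers is exponentially close to one;*
- *their point-identified LATE is exponentially close to $\theta$.*

*Other models of the form (1) reproduce the same data and identify LATEs exponentially close to $+1$ and to $-1$.*

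Theorem 2 and its corollaries make this precise, and extend the conclusion about the ATE to any finite sets of treatments and outcomes. No specification test can tell these models apart. They are not weakly identified either: when instrument values are equally likely, each estimand is a ratio of means of uniformly bounded variables, with a denominator bounded away from zero.

The reason is an equivalence, Theorem 1, which holds for arbitrary outcomes. Consider the requirement that the sum in (1) lie in $[0,1]$ *on average given potential outcomes*. This restricts how outcomes are related to selection. Under overlap, and for a broad class of weights, it permits exactly the same joint distributions of potential outcomes, treatment and instrument as (1) does.

Theorems 3 and 4 measure how far this goes. The first finds the growth rate of Goff's catalog for any number of treatments. The second shows that for typical data, selection models can pin the ATE to a chosen value with precision $e^{-\Theta(n^2)}$, and no better.

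Earlier work on the identifying power of selection models mostly points the other way. Balke and Pearl (1997) and Heckman and Vytlacil (2001) find that monotonicity, when it fits the data, does not narrow the bounds on the ATE. Bai, Huang, Moon, Shaikh and Vytlacil (2024) extend this to every selection model that satisfies a generalized monotonicity condition. Goff notes that some models outside that class identify the ATE, and suggests looking for others. I show that the identifying power found outside that class is essentially unlimited. Navjeevan, Pinto and Santos (2023) give related identification conditions for a given model, and Koch and Imai (2026) study identification through support restrictions on potential outcomes. Here the data are held fixed and the model varies.

Theorem 1 is an equivalence in the spirit of Vytlacil (2002). Its analog for two instrument values is the familiar link between monotonicity and stochastic monotonicity (see Small et al., 2017, and de Chaisemartin, 2017). Its proof starts from the mean-preserving rounding used in balanced sampling (Deville and Tillé, 2004). The later proofs use theorems of Banaszczyk (1993) and Tikhomirov (2020).

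Section 2 sets up the problem. Section 3 proves the equivalence, and Section 4 gives the main result. Section 5 treats the size and precision of the catalog. Section 6 gives a numerical illustration. Longer proofs are in the Appendix.

## 2 Defining what a selection model can identify

### 2.1 Setup and notation

The instrument $Z_i$ takes each of $n$ values $z\in\mathcal Z$ with positive probability. There are $m\ge2$ treatments $t\in\mathcal T$. Individual $i$ has potential outcomes $\tilde Y_i=(Y_i(t))_{t\in\mathcal T}$ and a *response type* $G_i:z\mapsto T_i(z)$. We observe $Z_i$, $T_i=T_i(Z_i)$ and $Y_i=Y_i(T_i)$.

A *population* is a distribution of $(G_i,\tilde Y_i)$, and $Z_i$ is always independent of this pair. A *selection model* is a set $\mathcal G\subseteq\mathcal T^{\mathcal Z}$ of admissible types. It *fits* the data if they are generated by some population whose types lie in $\mathcal G$. For a type $g$, let $g^{[t]}\in\{0,1\}^{\mathcal Z}$ have entries $1\{g(z)=t\}$.

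### 2.2 Outcome-nonrestrictive identification

Following Goff (2024), $(t,\alpha)$ is a *binary combination* under $\mathcal G$ if $c(g)=\alpha\cdot g^{[t]}$ lies in $\{0,1\}$ for all $g\in\mathcal G$. Independence then gives

$$P\big(Y_i(t)\in B,\ c(G_i)=1\big)=\sum_z\alpha_z\,P(Y_i\in B,\ T_i=t\mid Z_i=z).\tag{2}$$

For a nonzero function $c:\mathcal G\to\{0,1\}$, let $\Delta_c^{t,t'}=E[Y_i(t')-Y_i(t)\mid c(G_i)=1]$. This effect is *outcome-nonrestrictive identified* if the data determine it among all populations with types in $\mathcal G$, finite means and $P(c(G_i)=1)>0$. Goff's Theorems 1 and 2 and Proposition 1 show that this holds if and only if there are vectors $\alpha,\alpha'$ with

$$c(g)=\alpha\cdot g^{[t]}=\alpha'\cdot g^{[t']}\quad\text{for all }g\in\mathcal G.\tag{3}$$

The ATE is the case $c\equiv1$.

## 3 An equivalence between restricting outcomes and restricting selection

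### 3.1 Rounding choice probabilities to response types

We need to represent a vector of choice probabilities as a mixture of types that all satisfy one linear equation exactly. For general weights this is impossible. It becomes possible when the weights include several entries at every scale.

**Definition.** An integer vector $a\in\mathbb Z^{\mathcal Z}$ is *$K$-graded* if there is a $k\ge0$ such that $\max_z|a_z|\le2^k$ and, for each $j=0,\dots,k$, at least $K$ entries have absolute value $2^j$.

**Lemma 1.** *Let $a$ be $K$-graded, let $p\in[2/K,\,1-2/K]^{\mathcal Z}$, and suppose that $a\cdot p$ is an integer. Then there is a random vector $X\in\{0,1\}^{\mathcal Z}$ with $EX=p$ and $a\cdot X=a\cdot p$ almost surely.*

*Proof.* For $j\le k$, choose a set $R_j$ of $K$ coordinates with $|a_z|=2^j$. Let $R_{k+1}$ contain all other coordinates. Start from $X=p$ and process $j=k+1,k,\dots,1$ in turn. At the start of step $j$ we maintain that:

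- $X\in[0,1]^{\mathcal Z}$, $EX=p$ and $a\cdot X=a\cdot p$;
- $X$ is binary on $R_l$ for $l>j$, and equals $p$ on $R_l$ for $l<j$.

Consider the points of $[0,1]^{R_j}$ that have the same $a$-weighted sum as $X$ has on $R_j$. They form a polytope, each vertex of which has at most one fractional coordinate. Replace $X$ on $R_j$ by a random vertex with the same conditional mean. Then round its fractional coordinate, if any, to $0$ or $1$, again preserving the conditional mean.

This changes $a\cdot X$ by an amount $e$ with $|e|\le2^j$ and conditional mean zero. Subtract $e/(Ka_z)$ from $X_z$ for each $z\in R_{j-1}$. Each of these coordinates moves by at most $2/K$, the mean of $X$ is unchanged, and $a\cdot X$ is restored.

At the end only $R_0$ remains. Its weights are $\pm1$ and its weighted sum is an integer. The vertices of the corresponding polytope are therefore binary, and one more random choice of vertex completes the construction. ∎

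### 3.2 The equivalence result

Outcomes are arbitrary in this subsection. Call two populations *equivalent* if they give the same joint distribution of $(\tilde Y_i,T_i,Z_i)$. Equivalent populations generate the same data and have the same distribution of treatment effects.

**Theorem 1.** *Let $\alpha=a/L$, where $a$ is $K$-graded and $L$ is a positive integer. Fix a treatment $t$ and a population, and put $p_z(\tilde Y_i)=P(T_i(z)=t\mid\tilde Y_i)$. Suppose that $p_z(\tilde Y_i)\in[\delta,1-\delta]$ almost surely for all $z$, where $\delta\ge 2/K+1/\|\alpha\|_1$. The following are equivalent:*

1. *$\lambda(\tilde Y_i):=E[\alpha\cdot G_i^{[t]}\mid\tilde Y_i]$ lies in $[0,1]$ almost surely.*
2. *In some equivalent population, $\alpha\cdot G_i^{[t]}\in\{0,1\}$ almost surely.*

*In the population of statement 2, $P(\alpha\cdot G_i^{[t]}=1\mid\tilde Y_i)=\lambda(\tilde Y_i)$.*

*Proof.* By independence, $p_z(\tilde Y_i)=P(T_i=t\mid\tilde Y_i,Z_i=z)$. So $\lambda=\alpha\cdot p$ is the same in equivalent populations. This proves that 2 implies 1, and it proves the last claim.

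Now assume 1 and condition on $\tilde Y_i$. Let $d_z=\operatorname{sign}(\alpha_z)/\|\alpha\|_1$, so that $\alpha\cdot d=1$. Define

$$p^1=p+(1-\lambda)d,\qquad p^0=p-\lambda d.$$

Both vectors lie in $[2/K,1-2/K]^{\mathcal Z}$, with $a\cdot p^1=L$ and $a\cdot p^0=0$. With probability $\lambda$ draw $X$ by applying Lemma 1 to $p^1$, and otherwise apply it to $p^0$. Then $E[X\mid\tilde Y_i]=p$ and $\alpha\cdot X\in\{0,1\}$. The mixing probabilities can be chosen measurably by triangulating the convex hulls of the two finite sets of possible values of $X$.

Set $T_i(z)=t$ when $X_z=1$. When $X_z=0$, draw $T_i(z)$ from its original distribution given $\tilde Y_i$ and $T_i(z)\ne t$. The distribution of $(\tilde Y_i,T_i(z))$ is unchanged for every $z$. ∎

When $\lambda\equiv1$, statement 1 says that each individual's first stage is mean independent of her potential outcomes. Assumptions of this kind are a standard route to the ATE (compare Wang and Tchetgen Tchetgen, 2018). Theorem 1 replaces this one by the restriction that $\alpha\cdot G_i^{[t]}=1$ for everyone, which does not mention outcomes.

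With many instrument values, grading requires only a small change in the weights.

**Corollary 1.** *Fix $\delta,\gamma>0$ and $M\ge1$, and suppose that $p_z(\tilde Y_i)\in[\delta,1-\delta]$ for all $z$. Let $w$ be weights that sum to zero and satisfy*

$$\max_z|w_z|\le M/n,\qquad \|w\|_1\ge4/\delta,\qquad \gamma\le E[w\cdot G_i^{[t]}\mid\tilde Y_i]\le1-\gamma.$$

*For large $n$, there are weights $\alpha$ summing to zero, with $\|\alpha-w\|_1=O(\log n/n)$, such that $\alpha\cdot G_i^{[t]}\in\{0,1\}$ in an equivalent population.*

*Proof.* Take $K=2\lceil2/\delta\rceil$, $L=n^2$, and the least $k$ with $2^k\ge2Mn$. For each $j\le k$, overwrite $K$ new entries of $Lw$ by $\pm2^j$, half with each sign. The other entries have mean $O(\log n)$. Subtract that mean from them, and round them to integers that sum to zero. The resulting vector $a$ is $K$-graded, and $\|a-Lw\|_1=O(n\log n)$. For large $n$, Theorem 1 applies to $\alpha=a/L$. ∎

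## 4 Selection models can select almost any answer

From now on outcomes take values in a finite set $\mathcal Y\subset[0,1]$ with at least two elements. The data are the array $f=(f_z)_{z\in\mathcal Z}$, where

$$f_z(v,t)=P(Y_i=v,\ T_i=t\mid Z_i=z).$$

The sets $\mathcal Y$ and $\mathcal T$ stay fixed as $n$ grows. The letters $b$ and $C$ denote positive constants that may change between statements. They, and the meaning of "large $n$", depend only on $\mathcal Y$, $\mathcal T$ and the parameters $\delta,\sigma,\gamma$ below.

### 4.1 Two conditions on the data

**Assumption 1 (slack).** Some population that generates $f$ has $P(\tilde Y_i=y,\ T_i(z)=t)\ge\delta>0$ for all $y\in\mathcal Y^{\mathcal T}$, $t\in\mathcal T$ and $z\in\mathcal Z$.

**Assumption 2 (variation).** With $\bar f=n^{-1}\sum_zf_z$ and $\sigma>0$, every $u\in\mathbb R^{\mathcal Y\times\mathcal T}$ whose entries sum to zero satisfies

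$$\frac1n\sum_z\big(u\cdot(f_z-\bar f)\big)^2\ge\sigma\|u\|^2 .$$

Both are conditions on $f$ alone, and both are compatible with monotonicity. Take a binary treatment and outcome in a threshold-crossing model. Assumption 1 holds if every profile of potential outcomes contains always-takers and never-takers of mass at least $\delta$. Suppose also that the propensity scores are evenly spread over an interval. Then Assumption 2 holds for large $n$ if the two marginal treatment response functions and the constant function are linearly independent on that interval.

### 4.2 The main result

The next theorem says that the composition of the complier group can be prescribed as any function of potential outcomes.

**Theorem 2.** *Let $f$ satisfy Assumptions 1 and 2, and let $q$ be the distribution of $\tilde Y_i$ in any population as in Assumption 1. Let $\lambda:\mathcal Y^{\mathcal T}\to[0,1]$ be arbitrary. For large $n$ there are weights $\alpha^{[t]}$, $t\in\mathcal T$, with*

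$$\sum_z\alpha^{[t]}_z=0,\qquad\max_z|\alpha_z^{[t]}|\le C/n,$$

*and a population with these properties:*

1. *It generates $f$ exactly, and its potential outcomes have distribution $q$.*
2. *Its types lie in the selection model*
$$\mathcal G=\{g:\ c_t(g):=\alpha^{[t]}\cdot g^{[t]}\in\{0,1\}\text{ for all }t\}.$$
3. *For all $t$ and $y$, $\ \big|P(c_t(G_i)=1\mid\tilde Y_i=y)-\lambda(y)\big|\le e^{-bn}$.*

*If $\mathcal T=\{0,1\}$, one can take $\alpha^{[0]}=-\alpha^{[1]}$. Then $c_0=c_1$, the model is of the form (1), and its LATE is outcome-nonrestrictive identified.*

The proof is in Appendix A.1. Because the weights sum to zero, $\mathcal G$ allows individuals who ignore the instrument. If instrument values are equally likely, the right side of (2) is the mean of a variable bounded by $C$.

Fix two treatments $t\neq t'$. Let $\Theta_{\mathcal G}(f)$ be the set of values of $E[Y_i(t')-Y_i(t)]$ over populations that have types in $\mathcal G$ and generate $f$. Write $\Theta(f)$ for this interval when selection is unrestricted.

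**Corollary 2.** *Let $f$ satisfy Assumptions 1 and 2, and fix $\gamma>0$. For large $n$ and every $\theta$ with $[\theta-\gamma,\theta+\gamma]\subseteq\Theta(f)$, some selection model $\mathcal G$ fits $f$ and has*

$$\theta\in\Theta_{\mathcal G}(f)\subseteq[\theta-e^{-bn},\ \theta+e^{-bn}].$$

*Proof.* Let $\theta_0$ be the ATE of the population in Assumption 1. Suppose that $\theta_0\le\theta$, the other case being symmetric. Mix that population with one that generates $f$ and has ATE $\theta+\gamma$. Giving the first the weight $\gamma/(\theta+\gamma-\theta_0)\ge\gamma/2$ yields a population with ATE $\theta$ and slack at least $\delta\gamma/2$.

Apply Theorem 2 to it with $\lambda\equiv1$, and write $\varepsilon$ for the error in property 3. Consider any population that has types in $\mathcal G$ and generates $f$. For each treatment $s$, equation (2) determines $E[Y_i(s)c_s(G_i)]$ and shows that $P(c_s(G_i)=0)\le\varepsilon$. So the ATEs of any two such populations differ by at most $2\varepsilon$. ∎

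**Corollary 3.** *Let $\mathcal Y=\mathcal T=\{0,1\}$, and let $f$ satisfy Assumptions 1 and 2. For large $n$, two models of the form (1) fit $f$ and identify LATEs of at least $1-e^{-bn}$ and at most $-1+e^{-bn}$, respectively. In each, the share of compliers is at least $\delta$.*

*Proof.* Let $\lambda$ be the indicator of $(Y_i(0),Y_i(1))=(0,1)$. This profile has probability at least $2\delta$, and compliers with any other profile have exponentially small mass. For the second model use the profile $(1,0)$. ∎

The Result in the introduction follows from Corollary 3 and the binary case of the proof of Corollary 2.

### 4.3 Cases to which Theorem 2 does not apply

Some variation is necessary. Suppose that $Y_i$ is independent of $Z_i$ given $T_i$. Any selection model that fits the data then also fits them with potential outcomes independent of type. So $\Theta_{\mathcal G}(f)$ always contains the raw difference in mean outcomes.

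The choice of model must also be free. The models in Theorem 2 are built from the data and the desired answer, and I do not claim that they describe plausible behavior. Within the class studied by Bai et al. (2024), every model that fits has $\Theta_{\mathcal G}(f)=\Theta(f)$.

## 5 The size and precision of the catalog

### 5.1 Counting identification results

Fix $t\ne t'$. Call a pair $(\mathcal G,c)$ an *entry of the catalog* if $c$ is nonzero, (3) holds, and (3) cannot be maintained by extending $c$ to a $\{0,1\}$-valued function on a strictly larger selection model. This is close to Goff's notion of a maximal model. Treating relabeled entries as identical would not affect the following rates.

**Theorem 3.** *As $n\to\infty$, the number of entries is $2^{(1+o(1))n^2}$ if $m=2$, and $4^{(1+o(1))n^2}$ for every $m\ge3$.*

See Appendix A.2 for the proof.

### 5.2 The attainable precision

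Theorem 3 suggests that a selection model carries on the order of $n^2$ bits that can be tuned to the data. The next result shows that for typical data this order is attained and cannot be exceeded.

Give the set of all arrays $f$, which is a product of simplices, its uniform probability measure. Let $d(f,f')$ be the largest total variation distance between $f_z$ and $f'_z$ over $z$.

**Theorem 4.** *Fix $\delta,\sigma,\gamma>0$. For large $n$, the following hold for all $f$ outside a set of measure at most $e^{-bn^2}$.*

*(a) Suppose that $f$ satisfies Assumptions 1 and 2 and that $[\theta-\gamma,\theta+\gamma]\subseteq\Theta(f)$. Then some selection model $\mathcal G$ fits $f$ and has*
$$\theta\in\Theta_{\mathcal G}(f)\subseteq[\theta-e^{-bn^2},\ \theta+e^{-bn^2}].$$
*Moreover, a selection model under which the ATE is outcome-nonrestrictive identified fits some $f'$ with $d(f,f')\le e^{-bn^2}$. The value it identifies at $f'$ is within $e^{-bn^2}$ of $\theta$.*

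*(b) For every selection model $\mathcal G$ that fits $f$, the interval $\Theta_{\mathcal G}(f)$ has length at least $e^{-Cn^2}$.*

*(c) Suppose that the ATE is outcome-nonrestrictive identified under $\mathcal G$, or that $m\ge3$ and some $\Delta_c^{t,t'}$ is. Then every $f'$ that $\mathcal G$ fits has $d(f,f')\ge e^{-Cn^2}$.*

The proof is in Appendix A.3. The exceptional set remains negligible if the $f_z$ are drawn independently from any bounded density. If that density is concentrated near the center of the simplex, both assumptions hold, for some fixed $\delta$ and $\sigma$, with probability tending to one.

With three or more treatments, part (c) says that typical data refute the entire catalog. Under the two assumptions, part (a) says that a sample of $N$ observations cannot reveal this if $Ne^{-bn^2}\to0$. For that it is enough that $n$ exceed a constant multiple of $\sqrt{\log N}$.

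## 6 Illustration: four instrument values

The theorems are asymptotic, but disagreement appears already in small designs. Take a binary treatment and outcome, with $P(Y_i=1\mid T_i=0,Z_i=z)=1/2$ and

| | $z=1$ | $z=2$ | $z=3$ | $z=4$ |
|---|---|---|---|---|
| $f_z(1,1)$ | 0.10 | 0.22 | 0.32 | 0.36 |
| $f_z(0,1)$ | 0.10 | 0.18 | 0.28 | 0.44 |

Monotonicity fits these data, with five equally likely types. Two other models identify the ATE:

- $D_i(1)+D_i(4)=1$ gives $E[Y_i(1)]=0.46$ and an ATE of $-0.04$.
- $D_i(2)+D_i(3)=1$ gives $E[Y_i(1)]=0.54$ and an ATE of $+0.04$.

Both fit exactly. To see this, let $Y_i(0)$ be an independent fair coin, give $Y_i(1)$ the stated mean, and set $P(D_i(z)=1\mid Y_i(1)=v)=f_z(v,1)/P(Y_i(1)=v)$. These numbers lie in $[0,1]$. For each $v$ they add to one over the two restricted instrument values, so those two choices can be made complementary.

## 7 Conclusion

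With finite outcomes, many instrument values and data that satisfy Assumptions 1 and 2, a restriction on selection alone can place the ATE almost anywhere in its bounds while fitting the data exactly. Leaving outcomes unrestricted and passing every specification test therefore lend a conclusion little support by themselves. Support has to come from a behavioral argument for the particular selection model. I leave open the exact constants in Theorem 4, and the counterpart of Theorem 2 for continuous outcomes.

## References

Bai, Y., S. Huang, S. Moon, A. M. Shaikh and E. J. Vytlacil (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* 296.

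de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics* 8.

Deville, J.-C. and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Heckman, J. J. and E. J. Vytlacil (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In *Econometric Evaluation of Labour Market Policies*. Physica.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Navjeevan, M., R. Pinto and A. Santos (2023). Identification and estimation in a class of potential outcomes models. Working paper.

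Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A* 47.

Small, D. S., Z. Tan, R. R. Ramsahai, S. A. Lorch and M. A. Brookhart (2017). Instrumental variable estimation with a stochastic monotonicity assumption. *Statistical Science* 32.

Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. *Annals of Mathematics* 191.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70.

Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society B* 80.

Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady* 39.

## Appendix A: Proofs

Norms without a subscript are Euclidean.

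### A.1 Proof of Theorem 2

**Setup and notation.** Write $\rho_z(y,t)=P(\tilde Y_i=y,T_i(z)=t)$ for the given population. Then $\rho_z\ge\delta$ entrywise and $\|\rho_z\|\le1$. Any nonnegative array with $\sum_t\rho_z(y,t)=q(y)$ for all $z$ comes from some population, because the $T_i(z)$ can be drawn independently given $\tilde Y_i$.

The data are $f_z=\mathsf A\rho_z$, where $(\mathsf A\nu)(v,t)=\sum_{y:\,y_t=v}\nu(y,t)$. Define

$$\mathcal V=\Big\{\nu:\sum_t\nu(y,t)=0\text{ for all }y\Big\},\qquad\mathcal N=\{\nu\in\mathcal V:\mathsf A\nu=0\},$$

and let $\mathcal W$ be the space of vectors in $\mathbb R^{\mathcal Y\times\mathcal T}$ whose entries sum to zero. Three facts will be used.

- Any combination of the $\rho_z$ with weights summing to zero lies in $\mathcal V$.
- Adding an element of $\mathcal N$ to $\rho_z$ changes neither $q$ nor $f$.
- $\mathsf A$ maps $\mathcal V$ onto $\mathcal W$, since its image contains the difference of the unit vectors at $(v,t)$ and $(v',t')$ whenever $t\neq t'$. Counting dimensions gives $\mathcal N\ne\{0\}$.

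**Step 1: latent variation within blocks.** Add to each $\rho_z$ an independent vector $\xi_z$, uniform on the sphere of radius $\delta/2$ in $\mathcal N$. Independently, assign each $z$ uniformly at random to one of $2m$ blocks.

Let $\Sigma$ be the covariance matrix of the original $\rho_z$ across $z$. I claim that $\Sigma+\operatorname{Cov}(\xi_z)$ is bounded below on $\mathcal V$ by a positive constant. Write a unit vector of $\mathcal V$ as $\ell=\ell_1+\ell_2$, with $\ell_1\in\mathcal N$ and $\ell_2\perp\mathcal N$. The variance of $\ell\cdot\xi_z$ is a positive constant times $\|\ell_1\|^2$. Also, $\ell_2\cdot\nu=u\cdot\mathsf A\nu$ on $\mathcal V$ for some $u\in\mathcal W$ with $\|u\|\ge\|\ell_2\|/\|\mathsf A\|$. By Assumption 2, the standard deviation of $\ell\cdot\rho_z$ across $z$ is at least

$$\sqrt\sigma\,\|\ell_2\|/\|\mathsf A\|-\|\ell_1\|.$$

This is bounded away from zero when $\|\ell_1\|$ is small, and the variance of $\ell\cdot\xi_z$ is bounded away from zero otherwise. The claim follows.

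For each block, its size and its sums of first and second moments are sums of $n$ bounded independent terms. By Chebyshev's inequality, for large $n$ there is a realization in which every block $B$ has at least $n/(3m)$ elements and a covariance matrix $\Sigma_B$ bounded below on $\mathcal V$ by a positive constant. Fix this realization and call the perturbed array $\rho$. Its entries are at least $\delta/2$.

For a block $B$ with mean $\bar\rho_B$, and any $\nu\in\mathcal V$, the weights $w_z=|B|^{-1}(\rho_z-\bar\rho_B)\cdot\Sigma_B^{-1}\nu$ satisfy

$$\sum_{z\in B}w_z=0,\qquad\sum_{z\in B}w_z\rho_z=\nu,\qquad\max_z|w_z|\le C_1\|\nu\|/n\tag{4}$$

for a constant $C_1$.

**Step 2: scales.** Put $\omega=\min\{1/(9m),\,1/(8C_1)\}$ and

$$K=2\lceil8/\delta\rceil,\quad k=\lfloor\omega n/K\rfloor,\quad H=2^k,\quad S=2\lfloor\omega n\rfloor,\quad L=\lfloor\delta SH/8\rfloor.$$

Thus $L$ is of order $nH$. I will use the following property for a number $\eta\le n$.

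> **R($\eta$).** For every block $B$ and every $w\in\mathbb R^B$ summing to zero, there is an $a\in\mathbb Z^B$ summing to zero with $\max_z|a_z-w_z|\le\sqrt H$ and $\big\|\sum_z(a_z-w_z)f_z\big\|\le\eta$.

Rounding each entry up or down, so as to preserve the sum, shows that R($n$) always holds.

Choose $C_2$ such that $\|e\|\le C_2\|\mathsf Ae\|$ for all $e\in\mathcal V$ orthogonal to $\mathcal N$. Let $\varepsilon=C_2\eta/(\delta L)$, and let $\lambda^*$ be $\lambda$ truncated to $[\varepsilon,1-\varepsilon]$.

**Step 3: the weights.** Give each treatment two blocks of its own. Fix $t$, with blocks $B_1$ and $B_2$. We define an integer vector $a$ that vanishes outside them.

On $B_2$, place $S$ entries $\pm H$ and, for each $j<k$, $K$ entries $\pm2^j$. Use each sign equally often at every level, and set the remaining entries to zero. This takes at most $3\omega n\le|B_2|$ coordinates. For large $n$,

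$$SH\le\sum_{z\in B_2}|a_z|\le(S+K)H\le3\omega nH.$$

Pick any treatment $s\ne t$. Define $\nu^*\in\mathcal V$ by $\nu^*(y,t)=-\nu^*(y,s)=q(y)\lambda^*(y)$, with all other entries zero. Apply (4) on $B_1$ to

$$\nu=L\nu^*-\sum_{z\in B_2}a_z\rho_z .$$

This vector has norm at most $4\omega nH$, so the resulting weights satisfy $|w_z|\le H/2$. Define $a$ on $B_1$ by rounding them with R($\eta$).

For large $n$, the vector $a$ is $K$-graded and sums to zero. The weights $\alpha^{[t]}=a/L$ satisfy $\max_z|\alpha_z^{[t]}|\le H/L\le C/n$ and $\|\alpha^{[t]}\|_1\ge8/\delta$.

**Step 4: absorbing the unobservable error.** The error

$$\sum_z\alpha_z^{[t]}\rho_z-\nu^*=\frac1L\sum_{z\in B_1}(a_z-w_z)\rho_z$$

lies in $\mathcal V$. Its norm is at most $n\sqrt H/L$, which tends to zero, and its image under $\mathsf A$ has norm at most $\eta/L$. Write it as $\kappa+e$ with $\kappa\in\mathcal N$ and $e\perp\mathcal N$. Then $\|e\|\le\delta\varepsilon$.

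For $z\in B_1\cup B_2$, subtract $\kappa\operatorname{sign}(\alpha_z^{[t]})/\|\alpha^{[t]}\|_1$ from $\rho_z$. This preserves $q$ and $f$, and for large $n$ it leaves all entries at least $\delta/4$. Now $\sum_z\alpha^{[t]}_z\rho_z=\nu^*+e$. With $p_z(y)=\rho_z(y,t)/q(y)$, we obtain

$$\alpha^{[t]}\cdot p(y)=\lambda^*(y)+e(y,t)/q(y).$$

Since $q(y)\ge\delta$, this number lies in $[0,1]$ and is within $2\varepsilon$ of $\lambda(y)$.

**Step 5: the population.** We have $p_z(y)\in[\delta/4,1-\delta/4]$ and $2/K+1/\|\alpha^{[t]}\|_1\le\delta/4$. So Theorem 1 applies to the instrument values in $B_1\cup B_2$. It gives a distribution of choices at those values, conditional on $\tilde Y_i$, which preserves each $\rho_z$ and has $c_t\in\{0,1\}$.

Different treatments use disjoint blocks, and together the blocks cover $\mathcal Z$. Draw $\tilde Y_i$ from $q$, and draw the $m$ pieces of the response type independently given $\tilde Y_i$. This proves properties 1 and 2, and property 3 with error

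$$2\varepsilon=2C_2\eta/(\delta L).\tag{5}$$

For $\eta=n$ this is $O(2^{-k})$, which is at most $e^{-bn}$ for large $n$.

If $\mathcal T=\{0,1\}$, keep this population and replace $\alpha^{[0]}$ by $-\alpha^{[1]}$. Since the weights sum to zero, $-\alpha^{[1]}\cdot g^{[0]}=\alpha^{[1]}\cdot g^{[1]}$ for every $g$. ∎

### A.2 Proof of Theorem 3

**Upper bounds.** Given an entry, take the solutions $\alpha,\alpha'$ of (3) that have minimum norm. By maximality,

$$\mathcal G=\{g:\ \alpha\cdot g^{[t]}=\alpha'\cdot g^{[t']}\in\{0,1\}\},\tag{6}$$

so $(\alpha,\alpha')$ determines the entry. Each of the two vectors is determined by at most $n$ equations with binary coefficients and binary right sides. It therefore belongs to a fixed list $\mathcal L_n$ of at most $2^{n(n+1)}$ vectors. This gives at most $4^{n(n+1)}$ entries.

If $m=2$, choose at most $n+1$ types whose vectors $(1,g^{[t]})$ span those of all types in $\mathcal G$. Both $g^{[t]}$ and $g^{[t']}$ are linear functions of $(1,g^{[t]})$. So these types and their values of $c$ determine both $\alpha$ and $\alpha'$. This gives at most $2^{(n+1)^2}$ entries.

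**Counting hyperplanes.** Let $h_n$ be the number of linear hyperplanes in $\mathbb R^n$ spanned by binary vectors. I bound it by the method of Odlyzko (1988) and Zuev (1989). Tikhomirov (2020) shows that an $n\times n$ matrix with independent uniform $\{0,1\}$ entries is singular with probability $(1/2+o(1))^n$.

Let $J$ count the binary vectors in the span of the first $n-1$ rows of such a matrix. The last row falls in that span with probability $2^{-n}EJ$, so $EJ\le2^{o(n)}$. By Markov's inequality, with probability at least $1/2$ these rows are linearly independent and $J\le2^{o(n)}$. A hyperplane containing $J$ binary vectors arises from at most $J^{n-1}$ choices of rows. Hence $h_n\ge2^{n^2-o(n^2)}$.

**Lower bounds.** Suppose that a model of the form (6) has nonzero $c$, and that each of the families $\{g^{[t]}\}$ and $\{g^{[t']}\}$ spans $\mathbb R^n$. Then $(\mathcal G,c)$ determines $\alpha$ and $\alpha'$. Any extension must use the same two vectors, so $(\mathcal G,c)$ is an entry.

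For $m=2$, take a hyperplane counted by $h_{n-1}$. Scale its normal $a$ so that $a_j=1$ for some $j$, and put $\alpha=-\alpha'=(a,-\sum_za_z)$. The vectors $g^{[t]}$ include the zero vector, the vector of ones, the $j$th unit vector, and $(x,0)$ for each binary $x$ in the hyperplane. Both families therefore span. This gives $h_{n-1}$ distinct entries.

For $m\ge3$, take an ordered pair of hyperplanes counted by $h_n$, with normals $\alpha$ and $\alpha'$. Unless they are the same coordinate hyperplane, we can scale the normals so that $\alpha_j=\alpha'_{j'}=1$ for some $j\ne j'$. Use a third treatment at every instrument value not otherwise specified. The model (6) then contains:

- the types with $g^{[t]}\perp\alpha$ that never take $t'$;
- the types with $g^{[t']}\perp\alpha'$ that never take $t$;
- the type that takes $t$ at $j$ and $t'$ at $j'$, which has $c=1$.

Again both families span. This gives at least $h_n^2-n$ distinct entries. ∎

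### A.3 Proof of Theorem 4

Part (a) needs a sharper version of the rounding property.

**Lemma 2.** *Fix $\beta,h>0$. There is a $b>0$ such that, for large $n$ and all $f$ outside a set of measure at most $e^{-bn^2}$, the following holds. For every $B\subseteq\mathcal Z$ with $|B|\ge\beta n$ and every $w\in\mathbb R^B$ summing to zero, some $a\in\mathbb Z^B$ summing to zero satisfies*

$$\max_z|a_z-w_z|\le e^{hn},\qquad\Big\|\sum_z(a_z-w_z)f_z\Big\|\le e^{-bn^2}.$$

*Proof.* Let $D=\dim\mathcal W$, and set

$$b=\frac{\beta h}{2(D+1)},\qquad\eta=e^{-bn^2},\qquad R=e^{hn}/n,\qquad\tau=n/R.$$

Fix $B$ and $z_0\in B$. Let $r=|B|-1$, and let $F:\mathbb R^r\to\mathcal W$ have columns $f_z-f_{z_0}$ for $z\in B\setminus\{z_0\}$. Equip $\mathbb R^r$ with the inner-product norm

$$|x|^2=\|x\|^2/R^2+\|Fx\|^2/\eta^2 .$$

Its dual norm is given by

$$|u|_*^2=\min\{R^2\|v\|^2+\eta^2\|\zeta\|^2:\ u=v+F^\top\zeta,\ \zeta\in\mathcal W\}.$$

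Banaszczyk (1993) proves that the covering radius of a lattice in $r$-dimensional Euclidean space, times the length of the shortest nonzero vector of its dual lattice, is at most $r/2$. Suppose that $|u|_*>n$ for every nonzero $u\in\mathbb Z^r$. Then every point of $\mathbb R^r$ is within $|\cdot|$-distance one of $\mathbb Z^r$. Round the coordinates of $w$ other than $z_0$ in this way, and choose $a_{z_0}$ to make the sum zero. Both required inequalities follow.

It remains to bound the probability that some nonzero integer vector has $|u|_*\le n$. In that event there is a $\zeta$ with $\|u-F^\top\zeta\|\le\tau$ and $\|\zeta\|\le n/\eta$. Since $u\neq0$ and the columns of $F$ have norm at most $\sqrt2$, we also have $\|\zeta\|\ge1/2$ for large $n$.

Take a $\tau$-net of the shell $\{\zeta\in\mathcal W:1/2\le\|\zeta\|\le n/\eta\}$ with at most $(3n/(\eta\tau))^D$ points. For some point $\zeta$ of the net, all $r$ numbers $\zeta\cdot(f_z-f_{z_0})$ are within $3\tau$ of integers.

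For fixed $\zeta$ in the shell, $\zeta\cdot f_z$ has density $O(1/\|\zeta\|)$ on an interval of length at most $2\|\zeta\|$. Given $f_{z_0}$, the $r$ events are therefore independent, and each has probability at most $C\tau$. A union bound over $B$ and the net gives

$$2^n\big(3n/(\eta\tau)\big)^D(C\tau)^{\beta n-1}=\exp\big\{(Db-\beta h)n^2+O(n\log n)\big\}\le e^{-bn^2}.\qquad∎$$

**Part (a).** Follow the proof of Corollary 2, which applies Appendix A.1 with slack $\delta\gamma/2$. Use Lemma 2 with $\beta=1/(3m)$ and $h=\omega/(4K)$, so that $e^{hn}\le\sqrt H$ for large $n$. Outside the exceptional set, R($e^{-bn^2}$) holds whatever the blocks are. By (5), the error in Theorem 2 is then at most $e^{-bn^2}$. This gives the first claim, after decreasing $b$.

For the second claim, condition the constructed population on the event that $c_s(G_i)=1$ for every treatment $s$. This changes it by at most $me^{-bn^2}$ in total variation. Its types now lie in $\{g:\alpha^{[s]}\cdot g^{[s]}=1\text{ for all }s\}$, where (3) holds with $c\equiv1$. Decreasing $b$ once more completes the proof.

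**An exceptional set for parts (b) and (c).** Let $\psi$ be a nonzero affine function on a convex body of dimension $r$, and let $M_\psi=\max|\psi|$. Under the uniform measure,

$$P(|\psi|\le\epsilon M_\psi)\le4r\epsilon\qquad\text{for }\epsilon\le1/2.\tag{7}$$

To see this, use polar coordinates around a maximizer of $|\psi|$. Given the direction, the fraction of the distance traveled toward the boundary has density at most $r$. The event confines that fraction to an interval of length at most $2\epsilon/(1-\epsilon)$.

Call a pair $(g,y)$ an *atom*, and let $\phi(g,y)$ be the data generated by a population concentrated on it. Put $\vartheta(y)=y_{t'}-y_t$. For each set of atoms with linearly independent $\phi$'s, there is a unique $\ell$ in their span that satisfies $\ell\cdot\phi=\vartheta$ on the set. There are $m^n|\mathcal Y|^m$ atoms, and each such set has at most $nm|\mathcal Y|$ members. So these vectors $\ell$ form a list $\mathcal M_n$ of size $e^{O(n^2)}$.

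Write $\pi^{[t]}(f)$ for the vector of probabilities $P(T_i=t\mid Z_i=z)$. Let $\Psi$ consist of those functions of the forms

$$\alpha\cdot\pi^{[t]}(f)-1,\qquad\alpha\cdot\pi^{[t]}(f)-\alpha'\cdot\pi^{[t']}(f),\qquad(\ell-\ell')\cdot f$$

that are not identically zero, where $\alpha,\alpha'\in\mathcal L_n$ and $\ell,\ell'\in\mathcal M_n$. Then $|\Psi|=e^{O(n^2)}$. Take $\epsilon=e^{-C'n^2}$ with $C'$ large. By (7), outside a set of measure at most $e^{-n^2}$,

$$|\psi(f)|>\epsilon M_\psi\quad\text{for every }\psi\in\Psi.\tag{8}$$

**Part (c).** Choose minimum-norm solutions of (3), which belong to $\mathcal L_n$. If $c\equiv1$, a function of the first form vanishes at every $f'$ that $\mathcal G$ fits. In general a function of the second form does. When $m\ge3$ that function is not identically zero, because $\alpha\ne0$ and $\pi^{[t]}$ can vary while $\pi^{[t']}=0$.

In either case some $\psi\in\Psi$ has $\psi(f')=0$. Since $\psi$ is affine and additive across $z$, we have $|\psi(f)-\psi(f')|\le2M_\psi\,d(f,f')$. Then (8) gives $d(f,f')\ge\epsilon/2$.

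**Part (b).** Let $\mathcal G$ fit $f$. By linear programming duality, the upper endpoint of $\Theta_{\mathcal G}(f)$ is the minimum of $\ell\cdot f$ subject to $\ell\cdot\phi\ge\vartheta$ on the atoms with $g\in\mathcal G$. Restrict $\ell$ to the span of these $\phi$'s. The feasible set then contains no line, so the minimum is attained at a vertex, which belongs to $\mathcal M_n$. The same holds for the lower endpoint.

The length of $\Theta_{\mathcal G}(f)$ is therefore $\psi(f)=(\ell-\ell')\cdot f$ for some $\ell,\ell'\in\mathcal M_n$. On every atom with $g\in\mathcal G$,

$$0\le\ell\cdot\phi-\vartheta\le\psi(\phi)\le M_\psi.\tag{9}$$

No $\alpha$ satisfies $\alpha\cdot g^{[t]}=1$ throughout $\mathcal G$, since otherwise a function of the first form would vanish at $f$. So there is a linear dependence $\sum_g\mu_gg^{[t]}=0$ with $\sum_g\mu_g\ne0$. Dependences of minimal support span all dependences, so we may take $\mu$ to have minimal support. By Cramer's rule and Hadamard's inequality, it can be scaled to have integer entries and $\|\mu\|_1\le(n+1)n^{n/2}$.

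Choose profiles $y,y'$ that differ only in coordinate $t$, by an amount $\chi>0$. Then

$$\sum_g\mu_g\big(\phi(g,y)-\phi(g,y')\big)=0,\qquad\Big|\sum_g\mu_g\big(\vartheta(y)-\vartheta(y')\big)\Big|\ge\chi.$$

Together with (9), this gives $\|\mu\|_1M_\psi\ge\chi$. In particular $\psi\in\Psi$, and (8) yields

$$\psi(f)\ge\frac{\epsilon\chi}{(n+1)n^{n/2}}\ge e^{-Cn^2}.$$

Taking the union of the two exceptional sets, and decreasing $b$, proves the theorem. ∎
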